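# Counterfactual (Partial) Identifiability of Monotone Causal Models with Multi-dimensional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that is monotone in one exogenous variable has identifiable counterfactuals. An unrestricted mechanism with several exogenous variables does not. We study the case in between: an outcome that is monotone in each of $k$ independent exogenous variables. For log-concave outcome distributions, we prove that a unit's outcome, averaged over treatments, is at least as dispersed as an average of $k$ independent draws. This gives the exact worst-case error of the identified one-dimensional model, $2\sigma^2(1-1/k)$, and the exact minimax error over all predictors, $\sigma^2(1-1/k^2)$. We then let $k$ be unknown. No fixed dimension gives exact bounds on all counterfactual queries, even for two treatments. However, for finitely many treatments and outcomes, an explicit finite family of mechanisms approximates the whole identified set to any prescribed accuracy. Sharp bounds on every counterfactual query are therefore computable, with no assumption on the dimension or smoothness of the true mechanism.

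**Keywords:** Counterfactual Inference, Partial Identification, Monotone Mechanisms, Correlation Inequalities

## 1 Introduction

A counterfactual query asks what the outcome of a particular unit would have been under another treatment. Data reveal the distribution of the outcome under each treatment, but not how one unit's outcomes are linked across treatments. Deep structural causal models supply this link by fitting a conditional generative model (Pawlowski et al., 2020).

Nasr-Esfahany and Kıcıman (2023) asked when the fitted link can be trusted. They showed that it is unique for monotone mechanisms with one-dimensional noise, and that rotations destroy uniqueness for general multi-dimensional noise. For other assumptions, they proposed training a second model that fits the data equally well and disagrees with the first as much as possible.

Two questions remain. First, an outcome rarely has a single unobserved cause. How much of the guarantee survives if we keep monotonicity and allow $k$ causes? Second, the competing model must be given a noise dimension, while the true dimension is unknown. Can a search in a fixed dimension certify a bound for all dimensions?

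In this work, we answer both questions.

* **Known dimension.** We find the sharp range, in convex order, of a unit's average outcome (Theorem 4). For log-concave error scales, this solves the worst-case error problem in closed form for every $k$ (Theorem 5). The known identifiability theorem is the case $k=1$. For $k\ge2$, no monotone mechanism is worse than a rotation of the noise.
* **Unknown dimension.** Each additional dimension can change a sharp bound (Theorem 6). Nevertheless, the noise of any monotone mechanism can be compressed to a number of variables that depends only on the accuracy and the size of the observed table (Theorem 8). This gives a finite procedure with certified upper and lower bounds for every query. The procedure establishes computability and is not efficient.

We finish by applying the closed-form results to two examples.

## 2 Background

**Notation.** Vectors are ordered coordinatewise. An *up-set* is a Borel set $A$ such that $u\in A$ and $u\le u'$ imply $u'\in A$. We write $X\preceq X'$ for the convex order: $EX=EX'$ and $E(X-c)_+\le E(X'-c)_+$ for all $c$. Equivalently, $E\Psi(X)\le E\Psi(X')$ for all convex $\Psi$.

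### 2.1 Generation Mechanisms and Counterfactuals

Consider a scalar node $Y=f(U,T)$ of a Markovian structural causal model, with $f$ Borel. Its parents $T$, which we call the treatment, are independent of the noise $U=(U_1,\dots,U_k)$. The $U_i$ are independent, and we allow $k=\infty$. Writing each real noise variable as a nondecreasing function of a uniform one, we take every $U_i$ uniform on $[0,1]$. Infinite values of $f$ are allowed on null sets.

The potential outcomes are $Y_t=f(U,t)$. Counterfactual queries concern their joint distribution. The data determine the distribution function $F_t$ and quantile function $q_t$ of each $Y_t$.

We use the inequality of Harris (1960): up-sets in a product of uniform variables satisfy $P(A\cap B)\ge P(A)P(B)$.

### 2.2 Worst-case Counterfactual Error

Suppose each $F_t$ is continuous, and let $V_t=F_t(Y_t)$ be the rank of a unit under treatment $t$. The one-dimensional monotone model predicts that this rank does not change with $t$.

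Fix a *score* $w$, that is, a quantile function with mean zero and variance $\sigma^2$. As in the experiments of Nasr-Esfahany and Kıcıman, draw the factual treatment $T$ and the intervention $T'$ independently from one distribution $\pi$. If the truth is $f$, the error of the one-dimensional model is

$$\mathrm{Err}(f)=E\big(w(V_T)-w(V_{T'})\big)^2 .$$

When the observed distributions are shifts of one another and $w$ is their centered quantile function, this is the mean squared error of the predicted outcome. For other data, one can take $w(v)=v-\frac12$ (ranks) or $w=\Phi^{-1}$ (normal scores).

## 3 Related Work

Counterfactual identifiability with scalar monotone noise appears in Lu et al. (2020) and Nasr-Esfahany and Kıcıman (2023). Multi-dimensional results use bijective mechanisms together with triangular structure, optimal transport or informative covariates (Nasr-Esfahany et al., 2023; Chen and Du, 2025; Ribeiro et al., 2025; Braun et al., 2026). A scalar outcome with several causes falls outside these settings.

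Partial identification has been studied under curvature bounds (Melnychuk et al., 2023), stochastically increasing potential outcomes (Frandsen and Lefgren, 2021), and monotonicity in the treatment (Hashimoto et al., 2026). Zhang et al. (2022) reduce bounds in discrete models to finite optimization by limiting the cardinality of the noise. That reduction treats an exogenous variable as an unordered whole, so it does not preserve monotonicity in independent coordinates.

By Harris's inequality, monotone functions of independent variables are positively associated. The converse is false (Kahn, 2022; Gladkov, 2024), so association does not describe our identified set. We know of no earlier algorithm that approximates this set. Theorem 8 is in the spirit of the decidability of non-interactive simulation (Ghazi et al., 2016). The smoothing used there can change the joint distribution of functions of the same noise, so we need a different argument.

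We borrow three ideas. Keller (2009) bounded the average correlation of up-sets in the discrete cube through their linear parts. The reduction to two-dimensional boxes in Lemma 3 follows the isoperimetric method of Bobkov (1997) and Bobkov and Houdré (1997). The substitutions in Lemma 7 are combinatorial subspaces, and averaging over random subspaces is a standard tool in density Ramsey theory (Polymath, 2012).

## 4 Motivation

Let $\xi_1,\xi_2$ be independent standard normal variables, and let $\alpha(t)\in(0,\pi/2)$. Consider

$$Z=T+\xi_1,\qquad Y=T+\cos\alpha(T)\,(Z-T)+\sin\alpha(T)\,\xi_2 .$$

Each equation is strictly increasing in its own scalar noise, so counterfactuals are identifiable when the mediator $Z$ is recorded. If $Z$ is not recorded, then

$$Y_t=t+\cos\alpha(t)\,\xi_1+\sin\alpha(t)\,\xi_2\sim\mathcal N(t,1)$$

for every choice of $\alpha$. The correlation of $Y_t$ and $Y_{t'}$ is $\cos(\alpha(t)-\alpha(t'))$, and it is not identifiable.

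Some information survives. The vector $(\cos\alpha,\sin\alpha)$ has coordinate sum at least one, so its mean has squared length at least $1/2$. This squared length is the average correlation over independent $T,T'$. The next section shows that the same bound holds for all nonlinear monotone mechanisms.

## 5 Counterfactual Identifiability

### 5.1 Monotone Generation Mechanisms

**Definition 1 (Monotone generation mechanism).** A mechanism is *monotone* if $f(u,t)$ is nondecreasing in every $u_i$, for every $t$. We write $\mathcal F_k$ for the set of monotone mechanisms with $k$ noise variables that reproduce all the observed distributions $F_t$.

Noise variables may go unused, so $\mathcal F_1\subseteq\mathcal F_2\subseteq\dots\subseteq\mathcal F_\infty$. Up to null sets, $\mathcal F_1$ contains only $Y_t=q_t(U_1)$.

**Definition 2 (Log-concave tails).** A quantile function $w$ has *log-concave tails* if $s\mapsto w(1-e^{-s})$ is concave and $s\mapsto w(e^{-s})$ is convex on $(0,\infty)$.

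These two functions invert $-\log(1-F)$ and $-\log F$. The condition therefore holds when $F$ and $1-F$ are log-concave (Dümbgen et al., 2017), and in particular for every log-concave density. It is preserved by averaging quantile functions.

Our main tool says that, among monotone statistics, a single coordinate has the weakest dependence on the sum of all coordinates.

**Lemma 3.** *Let $k<\infty$, let $w$ have log-concave tails, and let $H=\{u:\sum_{i\le k}w(u_i)>c\}$. Every up-set $A\subseteq[0,1]^k$ satisfies*

$$P(A\cap H)\ge P(A^*\cap H),\qquad A^*=\{u:u_1>1-P(A)\}.$$

**Proof.** Steps 1 and 2 treat $k=2$.

*Step 1: boxes.* Use exponential coordinates $x_i=-\log(1-u_i)$, and put $Q(x)=w(1-e^{-x})$. Let $A=\{x_1>a,\ x_2>b\}$ with $a,b\ge0$. Since $H$ is symmetric, we may replace $A^*$ by $A'=\{x_2>a+b\}$, which has the same probability.

Let $E_1,E_2$ be independent standard exponential variables. Given $A$, the point $(x_1,x_2)$ is distributed as $(a+E_1,b+E_2)$. Given $A'$, it is distributed as $(E_1,a+b+E_2)$. Condition on $E_1+E_2=\tau$, and put $\ell=a+b+\tau$. Then $x_1+x_2=\ell$ in both cases. The variable $x_1$ is uniform on $[a,a+\tau]$ in the first case and on $[0,\tau]$ in the second.

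The event $H$ now says that $x_1$ lies in

$$J=\{x\in(0,\ell):Q(x)+Q(\ell-x)>c\}.$$

Since $Q$ is concave, $J$ is empty or an interval centered at $\ell/2$. The overlap of $J$ with a window of length $\tau$ cannot grow as the window's center moves away from $\ell/2$. Among windows inside $[0,\ell]$, it is therefore smallest for $[0,\tau]$. This proves the lemma for upper boxes.

Next let $A^c$ be a lower box. We have

$$P(A\cap H)=P(A)+P(H)-1+P(A^c\cap H^c).$$

Apply the same argument to $A^c$ and $H^c$, using the reflected quantile function $-w(1-v)$. The inequality defining $J$ becomes non-strict, and $J$ is still a centered interval or empty.

*Step 2: planar up-sets.* Both sides of the claim are continuous under approximation in measure. So assume that the length $g(u_1)$ of the vertical section of $A$ is a nondecreasing step function. Let $h(u_1)$ be the length of the vertical section of $H$. Both sections are upper intervals, so

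$$P(A\cap H)=\int_0^1\min(g,h),$$

which is concave in $g$.

Suppose $g$ takes two distinct values in $(0,1)$. Move these values in opposite directions, keeping $\int g$ fixed and keeping $g$ nondecreasing with values in $[0,1]$. The allowed moves form a segment. By concavity, one of its endpoints does not increase $P(A\cap H)$. At that endpoint, $g$ has fewer distinct values in $(0,1)$ and no new jumps.

If $g$ has two jumps, the horizontal section length takes two distinct values in $(0,1)$. The same move with the coordinates exchanged then reduces the number of jumps and creates no new values of $g$ in $(0,1)$.

After finitely many moves, $g$ has at most one jump and at most one value in $(0,1)$. Then $A$ is null, an upper box, or the complement of a lower box, and Step 1 applies.

*Step 3: general $k$.* Fix all coordinates except $u_1$ and $u_k$. Replace the resulting section of $A$ by the strip $\{u_1>1-p\}$, where $p$ is the area of that section. The section of $H$ has the form treated above, so $P(A\cap H)$ does not increase. Since $p$ is nondecreasing in the fixed coordinates, the new set is an up-set. It has the same probability and does not depend on $u_k$. Repeating this with $u_{k-1},\dots,u_2$ produces $A^*$. ∎

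### 5.2 Sharp Bounds with $k$ Exogenous Variables

Assume $\int EY_t^2\,\pi(dt)<\infty$, and define

$$M=\int Y_t\,\pi(dt),\qquad \bar q=\int q_t\,\pi(dt).$$

The variable $M$ is a unit's outcome averaged over treatments, and its distribution is a counterfactual quantity. The function $\bar q$ is determined by the data.

**Theorem 4.** *Let $k<\infty$, and suppose $\bar q$ has log-concave tails, as it does when all observed densities are log-concave. Every $f\in\mathcal F_k$ satisfies*

$$\frac1k\sum_{i=1}^k\bar q(U_i)\ \preceq\ M\ \preceq\ \bar q(U_1).$$

*In particular,*

$$\frac{\operatorname{Var}\bar q(U_1)}{k}\ \le\ \iint\operatorname{Cov}(Y_t,Y_{t'})\,\pi(dt)\,\pi(dt')\ \le\ \operatorname{Var}\bar q(U_1).$$

*The upper bound is attained. If $\pi$ has no atoms, the lower bound is approached in $L^2$ by mechanisms in $\mathcal F_k$.*

**Proof.** Let $w$ and $H$ be as in Lemma 3. For each $t$ and $y$, the set $A=\{Y_t>y\}$ is an up-set, and $A^*=\{q_t(U_1)>y\}$ up to a null set. Integrating the lemma over $y$ gives $E[(Y_t-q_t(U_1))\mathbf 1_H]\ge0$. Integrating over $t$ gives

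$$E[M\mathbf 1_H]\ge E[\bar q(U_1)\mathbf 1_H].\tag{1}$$

Take $w=\bar q$, and put $S=\frac1k\sum_i\bar q(U_i)$ and $H=\{S>c\}$. By symmetry, the right side of (1) equals $E[S\mathbf 1_H]$. Hence

$$E(M-c)_+\ge E[(M-c)\mathbf 1_H]\ge E(S-c)_+ .$$

The means agree, so $S\preceq M$.

The upper bound is classical (Meilijson and Nádas, 1979). Let $B=\{M>c\}$ and $p=P(B)$. Then $E[Y_t\mathbf 1_B]\le\int_{1-p}^1q_t$ for every $t$, so

$$E(M-c)_+\le\int_{1-p}^1(\bar q-c)\le E(\bar q(U_1)-c)_+ .$$

The mechanism $Y_t=q_t(U_1)$ attains this bound. The covariance bounds follow because the double integral equals $\operatorname{Var}M$.

For sharpness of the lower bound, split the treatments into cells $C_1,\dots,C_m$ of probability $1/m$. Give the cells independent uniform labels $\lambda_j\in\{1,\dots,k\}$, and set

$$Y_t=q_t(U_{\lambda_j})\qquad(t\in C_j).\tag{2}$$

Each labeling defines a member of $\mathcal F_k$. Put $h_j=\int_{C_j}q_t\,\pi(dt)$ and $W_i=\sum_{j:\lambda_j=i}h_j$, so that $M=\sum_iW_i(U_i)$. Averaging over labels and using Cauchy–Schwarz gives

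$$E_\lambda\|W_i-\bar q/k\|_2^2\le\sum_j\|h_j\|_2^2\le\frac1m\int\|q_t\|_2^2\,\pi(dt).$$

Thus $M\to S$ in $L^2$ along suitable labelings as $m\to\infty$. ∎

We can now solve the worst-case error problem, both for the one-dimensional model and for the best possible predictor.

**Theorem 5.** *Let the $F_t$ be arbitrary continuous distribution functions, and let $\pi$ have no atoms. Let the score $w$ have log-concave tails, mean zero and variance $\sigma^2$. For every finite $k$,*

$$\max_{f\in\mathcal F_k}\mathrm{Err}(f)=2\sigma^2\Big(1-\frac1k\Big),$$

$$\min_\psi\ \sup_{f\in\mathcal F_k}E\big(\psi(T,V_T,T')-w(V_{T'})\big)^2=\sigma^2\Big(1-\frac1{k^2}\Big).$$

*The minimum is over all Borel predictors and is attained by $\psi(t,v,t')=w(v)/k$.*

**Proof.** The variables $w(V_t)$ form a monotone mechanism whose quantile functions all equal $w$. Theorem 4 gives

$$\kappa:=E[w(V_T)w(V_{T'})]\ge\sigma^2/k .$$

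Therefore $\mathrm{Err}(f)=2\sigma^2-2\kappa\le2\sigma^2(1-1/k)$. Equality holds for (2) with $k$ cells and distinct labels.

The predictor $w(v)/k$ has error $\sigma^2(1+1/k^2)-2\kappa/k\le\sigma^2(1-1/k^2)$.

For the matching lower bound, use (2) with random labels. If $t$ and $t'$ lie in different cells, then $V_{t'}$ equals $V_t$ with probability $1/k$ and is otherwise independent of it. The conditional mean of $w(V_{t'})$ given $V_t$ is then $w(V_t)/k$. So every predictor has error at least $\sigma^2(1-1/k^2)$ on such a pair, averaged over labelings. These pairs have probability $1-1/m$. Let $m\to\infty$. ∎

In Gaussian coordinates, (2) is the one-dimensional model composed with a treatment-dependent rotation. The construction of Nasr-Esfahany and Kıcıman thus contains a worst case among all monotone mechanisms.

Some tail condition is needed for the exact constant. Take $k=2$ and the Pareto quantile function $w(v)=(1-v)^{-\beta}$, with $0<\beta<1/2$ and mean $\mu$. Put $S=(w(U_1)+w(U_2))/2$. The variable $X=\min_iw(U_i)^2$ also has quantile function $w$, and its upper level sets are squares. The conditional mean of $S$ is $\mu a^{-\beta}$ on an upper square of side $a<1$. On the strip of equal area, it takes the larger value $\mu(1+a^{-2\beta})/2$. Hence $\operatorname{Cov}(X,S)<\operatorname{Var}S$. Using $X$ for a small fraction $\varepsilon$ of the treatments gives $M=(1-\varepsilon)S+\varepsilon X$ and $\operatorname{Var}M<\operatorname{Var}S$.

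The order $1/k$ needs no tail condition. Integrating (1) over $c$ with $w(v)=v$, and applying Cauchy–Schwarz, gives $\operatorname{Var}M\ge12\operatorname{Cov}(\bar q(U_1),U_1)^2/k$ for arbitrary square-integrable data.

### 5.3 No Fixed Dimension Suffices, An Impossibility Result

Theorem 5 uses many treatments. One might hope that a few noise variables exhaust the possibilities when there are only two. They do not.

**Theorem 6.** *Let $Y_0,Y_1$ take values in $\{0,\dots,r\}$, with $P(Y_t\ge j)=2^{-j}$ for $0\le j\le r$. The infimum of $P(Y_0+Y_1\ge r)$ over $\mathcal F_k$ equals $2^{-r}$ if $k\ge r$, and is strictly larger if $k<r$.*

**Proof.** Put $A_j=\{Y_0\ge j\}$ and $B_j=\{Y_1\ge r-j\}$. The event in question is $\bigcup_{j=0}^r(A_j\cap B_j)$. By Harris's inequality, each term has probability at least $2^{-r}$. To attain this value, take $r$ fair bits, and let $Y_0$ and $Y_1$ count the leading and trailing ones.

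Now let $k$ be finite. Monotone functions from $[0,1]^k$ to $\{0,\dots,r\}$ form a closed subset of $L^1$. This subset is compact, since each member is within $kr/m$ of a step function on the grid of mesh $1/m$. So the infimum is attained. Suppose it equals $2^{-r}$. Then all the events $A_j\cap B_j$ coincide almost surely, and $A_j$ is independent of $B_j$.

Say that an event *depends on* $U_i$ if it is not almost surely determined by the other coordinates. Independent up-sets $A,B$ depend on disjoint sets of coordinates. Indeed, Harris's inequality conditional on $U_i$ gives

$$\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)\ge\operatorname{Cov}\big(P(A\mid U_i),P(B\mid U_i)\big).$$

If both events depend on $U_i$, both conditional probabilities are nondecreasing and nonconstant, so the right side is positive.

Let $I_j$ and $D_j$ be the sets of coordinates on which $A_j$ and $B_j$ depend. On $A_{j+1}\subseteq A_j$, the events $B_j$ and $B_{j+1}$ agree almost surely. Fixing the coordinates in $I_{j+1}$ at a typical point of $A_{j+1}$ therefore turns $B_j$ into $B_{j+1}$. This gives $D_{j+1}\subseteq D_j\setminus I_{j+1}$.

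If $D_{j+1}=D_j$, then fixing those coordinates has no effect on $B_j$, so $B_j=B_{j+1}$ almost surely. This is impossible, since their probabilities differ. Hence $D_0\supsetneq D_1\supsetneq\dots\supsetneq D_r$, and $k\ge r$. ∎

## 6 A Finite Approach for Unknown Dimension

By Theorem 6, even a perfectly optimized competitor can report bounds that are too narrow. We now bound how much it can miss. The method first compresses the noise and then restores the fit to the data.

### 6.1 Method

#### 6.1.1 The First Step: Tying and Freezing

A uniform variable is a nondecreasing function of its binary digits. Every monotone mechanism is therefore a monotone function of a sequence $X$ of independent uniform signs.

A *substitution* is a map $s:\{\pm1\}^k\to\{\pm1\}^{\mathbb N}$ in which each output coordinate is either a constant or a copy of one input. Composing with a substitution preserves monotonicity. Let $Z$ be uniform on $\{\pm1\}^k$.

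**Lemma 7.** *Let $G:\{\pm1\}^{\mathbb N}\to\mathbb R^N$ be Borel, with Euclidean norm at most one. For every $k\ge1$ there is a random substitution $s$, independent of $Z$, such that $s(Z)$ has the distribution of $X$ and*

$$E_s\big\|E_ZG(s(Z))-EG(X)\big\|^2\le26(N+2)\,k^{-2/(N+2)} .$$

**Proof.** Put $\gamma=2/(N+2)$. If $k<3^{N+2}$, the right side exceeds one, and it suffices to freeze every coordinate at a random value. So assume $k\ge3^{N+2}$.

First freeze all but the first $m_0$ coordinates at random values. By reverse martingale convergence and the zero–one law, the mean square change $\eta$ in the expectation of $G$ tends to zero as $m_0\to\infty$.

Suppose the current function $g$ has $m>k$ free signs. Choose two of them, $z_i$ and $z_j$, and make the following random move:

* with probability $1/2$, tie them by setting $z_j=z_i$;
* with probability $1/4$ each, freeze them at $(1,-1)$ or at $(-1,1)$.

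Averaged over the move, the pair is still uniform on $\{\pm1\}^2$. Write $a_i=E[gz_i]$ and $b_{ij}=E[gz_iz_j]$. Tying changes $Eg$ by $b_{ij}$, and freezing changes it by $\pm(a_i-a_j)-b_{ij}$. The change has mean zero and mean square

$$\|b_{ij}\|^2+\tfrac12\|a_i-a_j\|^2 .\tag{3}$$

We show that some pair makes (3) small. Bessel's inequality gives

$$\sum_i\|a_i\|^2+\sum_{i<j}\|b_{ij}\|^2\le1 .$$

So at least $m/2$ of the $a_i$ lie in the ball of radius $\rho=\sqrt{2/m}$. Put $\delta=3m^{-\gamma/2}\le1$. By the standard volume bound, this ball is covered by at most $(3/\delta)^N=m^{1-\gamma}$ balls of radius $\delta\rho$. Assign each of these $a_i$ to one small ball containing it. By convexity, and since $m^\gamma\ge9$, the number of pairs assigned to a common ball is at least

$$\frac m4\Big(\frac{m^\gamma}2-1\Big)\ge\frac{m^{1+\gamma}}{16}.$$

One of these pairs has $\|b_{ij}\|^2\le16m^{-1-\gamma}$. It also has $\|a_i-a_j\|^2\le4\delta^2\rho^2=72m^{-1-\gamma}$. Thus (3) is at most $52m^{-1-\gamma}$ for some pair. Use the first such pair.

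Repeat until at most $k$ signs are free. Every move preserves the averaged distribution of the input, which gives the first claim. The successive expectations of $g$ form a martingale, and each value of $m$ occurs at most once. The total mean square change is therefore at most

$$\eta+52\sum_{m>k}m^{-1-\gamma}.$$

The sum is strictly smaller than $k^{-\gamma}/\gamma$. For large $m_0$, the total is at most $52k^{-\gamma}/\gamma=26(N+2)k^{-\gamma}$. ∎

#### 6.1.2 The Second Step: Restoring the Fit

Suppose there are $n$ treatments and the outcome takes values in $\{0,\dots,r\}$, with $r\ge1$. Let $g:\{\pm1\}^k\to\{0,\dots,r\}^n$ be monotone, and let $\hat F_t$ be the distribution function of $g_t(Z)$. Its misfit is

$$\Delta(g)=\sum_{t=1}^n\sum_{j=0}^{r-1}\big|\hat F_t(j)-F_t(j)\big| .$$

Add one uniform noise variable $W$, and apply the distributional transform (Rüschendorf, 2009):

$$\tilde V_t=(1-W)\,\hat F_t\big(g_t(Z)-1\big)+W\hat F_t\big(g_t(Z)\big),\qquad\tilde Y_t=q_t(\tilde V_t).\tag{4}$$

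Each $\tilde V_t$ is uniform and nondecreasing in $(Z,W)$. Each sign $Z_i$ is a nondecreasing function of one uniform variable. So (4) defines a mechanism in $\mathcal F_{k+1}$, which we call the *repair* of $g$.

Almost surely, $\{g_t(Z)\le j\}=\{\tilde V_t\le\hat F_t(j)\}$ and $\{\tilde Y_t\le j\}=\{\tilde V_t\le F_t(j)\}$. A union bound gives

$$P\big(\tilde Y\ne g(Z)\big)\le\Delta(g).\tag{5}$$

Let $\mathcal R_k\subseteq\mathcal F_{k+1}$ be the finite set of repairs of all monotone $g$.

### 6.2 Guarantee

**Theorem 8.** *Put $N=nr$ and $L=(r+1)^n$. The following hold for all observed distributions and all $k\ge1$.*

*(a) For every query $\varphi:\{0,\dots,r\}^n\to[0,1]$,*

$$0\ \le\ \sup_{\mathcal F_\infty}E\varphi(Y_1,\dots,Y_n)-\max_{\mathcal R_k}E\varphi(Y_1,\dots,Y_n)\ \le\ 5N^{3/2}k^{-1/(N+2)} .$$

*(b) The joint distribution of $(Y_1,\dots,Y_n)$ under any mechanism in $\mathcal F_\infty$ is within total variation distance $4(N+1)L\,k^{-1/(L+2)}$ of its distribution under some mechanism in $\mathcal R_k$.*

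*For rational data and queries, the sharp bounds and the closure of the identified set are therefore computable to any prescribed accuracy.*

**Proof.** Take a mechanism in $\mathcal F_\infty$, and write its vector of potential outcomes as $f(X)$.

(a) The left inequality holds because $\mathcal R_k\subseteq\mathcal F_\infty$. For the right one, apply Lemma 7 to the unit vector

$$G=\frac2{\sqrt N}\Big(\mathbf 1\{f_t\le j\}-\tfrac12\Big)_{1\le t\le n,\ 0\le j<r}.$$

The random function $g=f\circ s$ is monotone. By Cauchy–Schwarz,

$$E_s\Delta(g)\le\frac N2\sqrt{26(N+2)}\;k^{-1/(N+2)}\le5N^{3/2}k^{-1/(N+2)} .$$

Since $s(Z)$ has the distribution of $X$, we have $E_sE_Z\varphi(g(Z))=E\varphi(f(X))$. By (5), the repair of $g$ has query value at least $E_Z\varphi(g(Z))-\Delta(g)$. Averaging over $s$ shows that some member of $\mathcal R_k$ has value at least $E\varphi(f(X))-5N^{3/2}k^{-1/(N+2)}$.

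(b) Apply Lemma 7 to the vector $G\in\mathbb R^L$ of indicators of the possible values of $f$. For some $s$, the total variation distance between $g(Z)$ and $f(X)$ is at most

$$\tau=\tfrac12\sqrt{26L(L+2)}\;k^{-1/(L+2)}\le4L\,k^{-1/(L+2)} .$$

Then $\Delta(g)\le N\tau$. By (5), the repair of $g$ is within distance $(N+1)\tau$ of $f(X)$.

Finally, $\mathcal R_k$ can be listed. For rational data, (4) gives each of its members a rational joint distribution that can be computed exactly. ∎

Lower bounds follow by replacing $\varphi$ with $1-\varphi$. Conditional queries such as $P(Y_{t'}=y'\mid T=t,Y=y)$ are included, since their denominators are observed.

Continuous outcomes can be treated through their ranks. Let $\varphi(V_1,\dots,V_n)\in[0,1]$ be 1-Lipschitz in the maximum norm. Rounding ranks to the midpoints of $r+1$ equal bins changes the query by at most $1/(2r+2)$. One further uniform variable spreads them over the bins again, at the same cost. So $k+2$ noise variables attain the sharp bound to within $1/(r+1)+5N^{3/2}k^{-1/(N+2)}$.

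### 6.3 A Closed-form Bound on Harm

The family $\mathcal R_k$ is very large. For the distribution of individual effects, no search is needed if a constant factor is acceptable.

**Proposition 9.** *Let $p_\delta$ be the value of $P(Y_1-Y_0<\delta)$ when $Y_0$ and $Y_1$ are independent with their observed distributions. For $2\le k\le\infty$,*

$$p_\delta\le\sup_{\mathcal F_k}P(Y_1-Y_0<\delta)\le e\,p_\delta .$$

**Proof.** Independence is realized in $\mathcal F_2$. For the upper bound, use the distributional transform with an extra noise variable to write $Y_1=q_1(V)$, where $V$ is uniform and monotone. Put $h(v)=P(Y_0>q_1(v)-\delta)$, so that $p_\delta=\int_0^1h$.

Fix $a\in(0,1)$, and let $v_j=e^{-j-a}$ for $j\ge0$. The intervals $(v_j,ev_j]$ cover $(0,1]$. If $V\in(v_j,ev_j]$ and $Y_1-Y_0<\delta$, then $V\le ev_j$ and $Y_0>q_1(v_j)-\delta$. The first of these events is the complement of an up-set, and the second is an up-set. Harris's inequality gives

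$$P(Y_1-Y_0<\delta)\le e\sum_jv_jh(v_j).$$

Averaging over $a$ turns the sum into $\int_0^\infty e^{-x}h(e^{-x})\,dx=p_\delta$. ∎

## 7 Evaluation

### 7.1 A Case That Is Identifiable in One Dimension

Nasr-Esfahany and Kıcıman use the intensity mechanism of Pawlowski et al. (2020) as their identifiable example. On the logit scale, its outcome has distribution $\mathcal N(2t-5,\,1/4)$, and the treatment is continuous. If the same data come from $k$ monotone noise variables, Theorem 5 gives the following mean squared errors on that scale.

| Noise dimension $k$ | 1 | 2 | 4 | $k\to\infty$ |
|---|---|---|---|---|
| Worst-case error of the one-dimensional model | 0 | 1/4 | 3/8 | 1/2 |
| Minimax error | 0 | 3/16 | 15/64 | 1/4 |

One additional cause already allows an error as large as the variance of the outcome.

### 7.2 The Probability of Harm

Let $Y_0\sim\mathcal N(0,1)$ and $Y_1\sim\mathcal N(3,1)$. The one-dimensional model says that no unit is harmed. Without assumptions, the sharp upper bound on $P(Y_1<Y_0)$ is $2\Phi(-3/2)\approx0.134$ (Makarov, 1982). Here $p_0=\Phi(-3/\sqrt2)$. Under monotonicity, Proposition 9 therefore places the sharp upper bound between $0.016$ and $0.047$ for every $k\ge2$.

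## 8 Concluding Remarks

With $k$ independent causes and log-concave tails, monotonicity guarantees exactly a fraction $1/k$ of the average cross-world covariance predicted by rank preservation. When the number of causes is unknown, a finite search still certifies bounds for every dimension at once.

We have not given a closed-form description of the whole identified set, and we do not know whether the exponent in Theorem 8 can be made independent of $N$. Theorem 5 draws evidence and intervention independently from one distribution. The exact worst-case error for other sampling schemes remains open.
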